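# Bandwidth Choice for Differentiation on an Interval and the Price of the Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a rule for choosing the bandwidth of an estimate of the $r$th derivative of a regression function $f$, the loss being squared error integrated over all of $[0,1]$. The design need only be roughly uniform on short intervals. The errors are independent, with moments of all orders and unknown, comparable variances. For smoothing splines of order $m>r$, the rule is asymptotically as good as the best bandwidth for every $f$ with $f^{(r)}\in L_2$ that is not a polynomial of degree less than $m$. Its relative regret is $O(h^{1/(4r)})$, where $h$ is the best bandwidth. For normal errors and small $h\ge n^{-1/(2r+1)}$, no rule improves on this order in the worst case, and the obstruction lies at the boundary. A slightly weaker upper bound is proved for local polynomials with smooth kernels. For the first derivative of a spline, with equally spaced points and normal errors, Rice's difference criterion minimized over the same range gives an inconsistent estimate.

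*Key words and phrases:* bandwidth choice, derivative estimation, smoothing spline, oracle inequality, minimax regret.

## 1. Introduction

A smoothing parameter can be chosen from the data almost as well as if the regression function were known. We ask how far this remains true when the object of interest is a derivative. Suppose that

$$y_i=f(x_i)+\varepsilon_i,\qquad 0\le x_1<\dots<x_n\le 1, \tag{1.1}$$

and let $\hat g_h$ be a linear estimate of $g=f^{(r)}$, $r\ge1$, with bandwidth $h$. Its loss and risk are

$$L(h)=\int_0^1(\hat g_h-g)^2\,dx,\qquad R(h)=EL(h). \tag{1.2}$$

A minimizer $h_*$ of $R$ is called an oracle bandwidth. The relative regret of a data-driven bandwidth $\hat h$ is $EL(\hat h)/R(h_*)-1$.

For $r=0$, asymptotic optimality requires essentially no smoothness. This was shown by Stone [17] for densities and by Li [12] for smoothing splines under the loss at the design points. Kneip [10] bounded the relative regret for splines by a quantity of order $h_*^{1/2}$.

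For derivatives, Rice [16] proposed estimating the risk by comparing $\hat g_h$ with difference quotients of the data. He justified this for a Fourier series estimate, with $f$ smooth and periodic, equally spaced points, and $h$ confined to a window of the correct order. He conjectured that such results hold more generally, and singled out unequal spacing and the boundary for further study.

The periodic problem is now covered by the theory of inverse problems in which the estimate and the loss are diagonal in the same basis (Cavalier et al. [2]; Cavalier and Golubev [3]). There the relative regret is again at most of order $h_*^{1/2}$, up to logarithms. Outside that setting, Müller, Stadtmüller and Schmitt [13], Charnigo, Hall and Srinivasan [4], and Henderson et al. [8] give rules whose justification uses additional smoothness of $f$. Comte and Marie [5] obtain adaptive rates for projection estimates, without the leading constant one. Murin and Ercan [14] treat a pointwise problem in which the derivative is locally nearly constant.

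We solve the problem on an interval for smoothing splines of order $m>r$. The design is only required to be uniform up to constant factors on short intervals, the independent errors may have unequal and unknown variances, and no smoothness beyond $f^{(r)}\in L_2$ is used. Under these conditions, stated precisely as (D), (E) and (F) in Section 2, our rule satisfies

$$EL(\hat h)\le\bigl(1+Ch_*^{1/(4r)}\bigr)R(h_*). \tag{1.3}$$

This yields the analogue for derivatives of the theorems of Stone and Li. The exponent $1/(4r)$ is smaller than the exponent $1/2$ of the diagonal theory, and we prove that for normal errors it is minimax optimal, on every admissible design.

The exponent has a simple heuristic explanation. Let the risk be of order $v=\sigma^2/(nh^{2r+1})$, and add to $g$ a spike of squared norm $v$ on $[0,\ell]$. The spike cannot be reliably detected if $nv\ell^{2r}\le\sigma^2$, that is, if $\ell\le h^{1+1/(2r)}$. In the interior, such a spike would need $r$ vanishing moments to remain undetected. At an endpoint it needs none, and it can alter the comparison of two bandwidths by $v(\ell/h)^{1/2}=vh^{1/(4r)}$.

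Section 2 defines the rule, and Section 3 collects properties of spline and local polynomial estimates. Section 4 contains the bound (1.3), the lower bound, a version of (1.3) for local polynomials, and a proof that the difference criterion itself can fail on an interval. Section 5 discusses the scope of the results.

## 2. Risk Estimation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2[0,1]$, and $W^\nu$ for the Sobolev space of order $\nu$. On $\mathbb R^n$ we use $\langle z,z'\rangle_n=n^{-1}\sum z_iz_i'$ and its norm $\|z\|_n$, and $\iota_1,\dots,\iota_n$ are the coordinate vectors. Where a vector is required, a function stands for its values at the design points. For random variables, $|X|_p=(E|X|^p)^{1/p}$. Finally,

$$\|d\|_{(t)}^2=\|d\|^2+t^2\|d'\|^2,\qquad v(h)=\frac{\sigma^2}{nh^{2r+1}},\qquad \eta(h)=h^{1/(4r)}.$$

The following assumptions are in force throughout.

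**(D)** For some $\delta\le c_0n^{-1/(2r)}$, every interval $J\subset[0,1]$ of length $|J|\ge\delta$ contains between $n|J|/M$ and $Mn|J|$ design points.

**(E)** The errors are independent with mean zero and variances $\sigma_i^2\ge\sigma^2>0$, and $|\varepsilon_i|_p\le M_p\sigma$ for all $p$.

**(F)** $f\in W^r$ and $\delta\|f'\|^2\le\sigma^2$.

Positive constants $c,C$ depend only on $r$, $M$, the $M_p$, and the order and kernel of the estimate. The number $c_0$ is a sufficiently small constant of this kind.

One may take $\delta=n^{-2/3}$ for equally spaced points and large $n$. The same choice works, almost surely for large $n$, for points sampled from any density bounded away from zero and infinity. Risks are then conditional on the design. For fixed $f\in W^r$ and $\sigma$, condition (F) holds for all large $n$.

Write $\hat g_h=G_hy$, where $G_h:\mathbb R^n\to W^1$ is linear. The rule is constructed as follows.

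* For $\ell>0$ and $z\in\mathbb R^n$, let
$$Q_\ell(z)=\min_{u\in W^r}\bigl\{\|u^{(r)}\|^2+\ell^{-2r}\|z-u\|_n^2\bigr\},$$
and let $D_\ell z$ be the $r$th derivative of the minimizer.

* Let $\hat\sigma_i^2=(y_i-y_{i'})(y_i-y_{i''})$, where $i'$ and $i''$ are the two other indices nearest to $i$.

* Let $\hat F_h$ be any $r$-fold primitive of $\hat g_h$, and put
$$\hat R_\ell(h)=Q_\ell(y-\hat F_h)+2\sum_i\hat\sigma_i^2\langle D_\ell\iota_i,G_h\iota_i\rangle. \tag{2.1}$$

* Let $\underline h$ be the smallest integer power of two with $\underline h^{1+1/(2r)}\ge\delta$. Let $\mathcal I=[\underline h,1]$, and let $H$ be a finite subset of $\mathcal I$.

* For $h,h'\in\mathcal I$, let $k$ be the largest power of two not exceeding $\min(h,h')$, and put
$$\Delta(h,h')=\hat R_\ell(h)-\hat R_\ell(h'),\qquad \ell=k^{1+1/(2r)}. \tag{2.2}$$

* Choose
$$\hat h\in\arg\min_{h\in H}\ \max_{h'\in H}\Delta(h,h'). \tag{2.3}$$

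As $\ell\to0$, $D_\ell$ becomes a differencing operator and (2.1) becomes a criterion of the form proposed in [16]. Comparison with an undersmoothed estimate is used in [11]. Selection through pairwise comparisons is familiar from [1, 7], and variance estimates of product form appear in [9]. What matters here is that the smoother $D_\ell$ acts on the residuals, so that its bias is small relative to the risk, and that its scale is the one given in (2.2).

We next decompose the criterion. Let $\Pi$ be the projection of $\mathbb R^n$ orthogonal to the polynomials of degree less than $r$. For $d\in L_2$, let $Td$ be $\Pi$ applied to an $r$-fold primitive of $d$. With $\alpha=\ell^{2r}$, the usual ridge regression formulas give

$$Q_\ell(z)=\langle\Pi z,(\alpha+TT^*)^{-1}\Pi z\rangle_n,\qquad D_\ell=(\alpha+T^*T)^{-1}T^*.$$

Put $N_\ell=\alpha(\alpha+T^*T)^{-1}$ and $P_\ell=I-N_\ell$. Both are symmetric contractions. Let $b_h=G_hf-g$ and $e_h=\hat g_h-g=b_h+G_h\varepsilon$. Since $\Pi(y-\hat F_h)=\Pi\varepsilon-Te_h$,

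$$\hat R_\ell(h)=Q_\ell(\varepsilon)+E\langle e_h,P_\ell e_h\rangle+U_\ell(h), \tag{2.4}$$

where

$$\begin{aligned}
U_\ell(h)&=\Phi(P_\ell,h)-2\langle D_\ell\varepsilon,b_h\rangle-2\Psi_\ell(G_h),\\
\Phi(P,h)&=\langle e_h,Pe_h\rangle-E\langle e_h,Pe_h\rangle,\\
\Psi_\ell(G)&=\langle D_\ell\varepsilon,G\varepsilon\rangle-\sum_i\hat\sigma_i^2\langle D_\ell\iota_i,G\iota_i\rangle.
\end{aligned}$$

Note that $L(h)-R(h)=\Phi(I,h)$.

We will use the standard interpolation inequality

$$t^j\|u^{(j)}\|+t^{j+1/2}\|u^{(j)}\|_\infty\le C_\nu\bigl(\|u\|+t^\nu\|u^{(\nu)}\|\bigr),\qquad 0\le j<\nu,\quad 0<t\le1. \tag{2.5}$$

In particular, $\|d\|_\infty\le Ct^{-1/2}\|d\|_{(t)}$. The following discrete version is of a type well known in spline theory; compare Ragozin [15].

**Lemma 1.** *Let $\delta\le t\le1$. Then $\|u\|_n\le C(\|u\|+t\|u'\|)$. For fixed $\nu$ and small enough $c_0$, (2.5) also holds with $\|u\|_n$ in place of $\|u\|$ on the right.*

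*Proof.* Partition $[0,1]$ into intervals $J$ with lengths between $\delta$ and $2\delta$. For $x,x'\in J$ we have $u(x)^2\le2u(x')^2+2|J|\int_J(u')^2$. Average one variable over $J$ and the other over the design points in $J$. By (D),

$$\|u\|_n\le C(\|u\|+\delta\|u'\|),\qquad \|u\|\le C(\|u\|_n+\delta\|u'\|).$$

If $\nu\ge2$, bound $\delta\|u'\|$ in the second inequality by (2.5), with $t$ a large multiple of $\delta$, and absorb the resulting multiple of $\|u\|$. This gives $\|u\|\le C(\|u\|_n+\delta^\nu\|u^{(\nu)}\|)$, which we insert in (2.5). ∎

The next lemma controls both the bias and the noise of the criterion.

**Lemma 2.** *For $\delta\le\ell\le t\le1$ and $d\in W^1$,*

$$\|N_\ell d\|^2+n\ell^{2r}\sum_i\langle D_\ell\iota_i,d\rangle^2=\langle d,N_\ell d\rangle\le C\,\frac{\ell}{t}\,\|d\|_{(t)}^2.$$

*Proof.* The identity follows from $\alpha D_\ell D_\ell^*=N_\ell-N_\ell^2$ and $n\sum_i\langle D_\ell\iota_i,d\rangle^2=\|D_\ell^*d\|_n^2$. Since $N_\ell^{-1}=I+\alpha^{-1}T^*T$,

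$$\langle d,N_\ell d\rangle=\sup\bigl\{\langle d,e\rangle^2:\ \|e\|^2+\ell^{-2r}\|Te\|_n^2\le1\bigr\}.$$

Given such an $e$, let $u$ be its $r$-fold primitive whose vector of values is $Te$. Then $\|u\|_n+\ell^r\|u^{(r)}\|\le2\ell^r$. Lemma 1 gives $\|u^{(r-1)}\|\le C\ell$ and $\|u^{(r-1)}\|_\infty\le C\ell^{1/2}$. Integrating by parts,

$$|\langle d,e\rangle|\le2\|d\|_\infty\|u^{(r-1)}\|_\infty+\|d'\|\,\|u^{(r-1)}\|\le C\bigl\{(\ell/t)^{1/2}+\ell/t\bigr\}\|d\|_{(t)}.\qquad∎$$

The dominant term in the last display is the one contributed by the endpoints.

## 3. The Spline and Local Polynomial Estimates

We say that a linear map $G:\mathbb R^n\to W^1$ *has scale* $t$ if

$$\|Gz\|\le Ct^{-r}\|z\|_n\quad\text{for all }z,\qquad \sigma^2\sum_i\|G\iota_i\|_{(t)}^2\le Cv(t).$$

Two properties of a family of estimates will be needed.

**(G1)** For $h\in\mathcal I$, $G_h$ has scale $h$ and $V(h):=\sigma^2\sum_i\|G_h\iota_i\|^2\ge cv(h)$.

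**(G2)** For some $\beta\ge1$ and all $h\le h'$ in $\mathcal I$, $\ \|b_h-b_{h'}\|_{(h)}\le\beta\{R(h)+R(h')\}^{1/2}$.

By (E) and (G1), $R(h)\ge cv(h)$.

Fix $m>r$. The smoothing spline $S_hz$ minimizes $\|z-u\|_n^2+h^{2m}\|u^{(m)}\|^2$ over $u\in W^m$, and $G_hz=(S_hz)^{(r)}$. The normal equations are

$$\langle z-S_hz,u\rangle_n=h^{2m}\langle(S_hz)^{(m)},u^{(m)}\rangle,\qquad u\in W^m. \tag{3.1}$$

The natural splines have a basis $\varphi_1,\dots,\varphi_n$, orthonormal for $\langle\cdot,\cdot\rangle_n$, such that $S_h\varphi_j=(1+h^{2m}\mu_j)^{-1}\varphi_j$ with $\mu_j\ge0$ (Demmler and Reinsch [6]). Those with $\mu_j=0$ span the polynomials of degree less than $m$. Consequently

$$V(h)=\frac{\sigma^2}{n}\sum_j\frac{\|\varphi_j^{(r)}\|^2}{(1+h^{2m}\mu_j)^2}, \tag{3.2}$$

and, with a dot denoting $t\,\partial/\partial t$,

$$G_t-G_{t'}=\{1-(t/t')^{2m}\}\,G_t(I-S_{t'}),\qquad \dot G_t=-2m\,G_t(I-S_t). \tag{3.3}$$

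The functions $\varphi_j^{(r)}$ are in general not orthogonal, so the loss is not diagonal in this basis.

**Lemma 3.** *For smoothing splines and $\delta\le t\le1$ the following hold.*

(a) $\|G_tz\|_{(t)}\le Ct^{-r}\|z\|_n$ *and* $\|G_t\iota_i\|_{(t)}\le Cn^{-1}t^{-r-1/2}$.

(b) $\|G_tw-w^{(r)}\|_{(t)}\le Ct^{m-r}\|w^{(m)}\|$ *for* $w\in W^m$.

(c) $\|G_tu\|_{(t)}\le C\|u^{(r)}\|$ *for* $u\in W^r$.

(d) *Both $G_t$ and $\dot G_t$ have scale $t$, and $V(t)\ge cv(t)$.*

(e) $\|\dot b_t\|_{(t)}\le C\|b_t\|$, *and* $\|b_t-b_{t'}\|_{(t)}\le C\|b_{t'}\|$ *for* $t'\ge t$.

*In particular, (G1) and (G2) hold with $\beta=C$, and on $\mathcal I$*

$$|\dot R(t)|\le CR(t),\qquad R(t)\le C\{R(h)+R(h')\}\quad\text{for }h\le t\le h'. \tag{3.4}$$

*Proof.* Put $\mathcal E(u)^2=\|u\|_n^2+t^{2m}\|u^{(m)}\|^2$. By Lemma 1, $\|u^{(r)}\|_{(t)}\le Ct^{-r}\mathcal E(u)$ and $\|u\|_\infty\le Ct^{-1/2}\mathcal E(u)$. By (3.1), $\mathcal E(S_tz)^2=\langle z,S_tz\rangle_n$. Hence $\mathcal E(S_tz)\le\|z\|_n$ and $\mathcal E(S_t\iota_i)\le Cn^{-1}t^{-1/2}$, which proves (a).

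Comparing $S_tw$ with $w$ in the minimization gives $\mathcal E(S_tw-w)\le Ct^m\|w^{(m)}\|$, which proves (b).

For (c), subtract a polynomial of degree less than $r$ from $u$, and extend the result to the line with Sobolev norm at most $C\|u^{(r)}\|$. Truncating the Fourier transform at frequency $1/t$ gives a function $w$ with

$$\|u-w\|+t\|(u-w)'\|\le Ct^r\|u^{(r)}\|,\qquad \|w^{(j)}\|\le Ct^{r-j}\|u^{(r)}\|\quad(r\le j\le m).$$

Now write $G_tu=G_t(u-w)+(G_tw-w^{(r)})+w^{(r)}$, and use Lemma 1, (a) and (b).

By (a), $G_t$ has scale $t$. So does $\dot G_t$, by (3.3), because $I-S_t$ is a symmetric contraction of $\mathbb R^n$.

For the lower bound in (d), fix a smooth $w_0$ supported in $[-1,1]$ with $w_0^{(r)}=1$ on $[-\frac12,\frac12]$. For $s\ge\delta$ put $w_{x,s}=s^{r-1/2}w_0((\cdot-x)/s)$. Then $\|w_{x,s}\|_n\le Cs^r$ and $\|w_{x,s}^{(j)}\|\le Cs^{r-j}$ for $j\le m$. Parts (a) and (b) give

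$$\begin{aligned}
\|G_tw_{x,s}-w_{x,s}^{(r)}\|_\infty&\le C(t/s)^{m-r-1/2}s^{-1/2},\\
\|G_tw_{x,s}\|_\infty&\le C(s/t)^{r+1/2}s^{-1/2}.
\end{aligned} \tag{3.5}$$

If $s$ is a large constant multiple of $t$, then $G_tw_{x,s}\ge\frac12s^{-1/2}$ within distance $s/2$ of $x$. The Cauchy–Schwarz inequality gives $\sum_i(G_t\iota_i)(x)^2\ge cn^{-1}t^{-2r-1}$. Integrating over $x$ completes (d).

Part (e) follows from (3.3) and (c), applied to $u=f-S_{t'}f$, for which $u^{(r)}=-b_{t'}$. Finally, (3.4) follows from (d) and (e), since $\|b_t\|\le C\|b_{h'}\|$ and $v(t)\le v(h)$. ∎

We turn to local polynomials. Let $\mathcal K\in C^\infty(\mathbb R)$ be positive on $(-1,1)$ and zero elsewhere. Let $G_hz(x)$ be the $r$th derivative at $x$ of the polynomial of degree $q\ge r$ fitted to $z$ by least squares with weights $\mathcal K((x_i-x)/h)$.

**Lemma 4.** *Local polynomial estimates satisfy (G1). For every integer $j\ge2$, they satisfy (G2) with $\beta=C_jn^{1/j}$.*

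*Proof.* Put $u_i=(x_i-x)/h$ and $\mathbf p(u)=(1,u,\dots,u^q)^T$, and let

$$\Gamma(x)=(nh)^{-1}\sum_i\mathcal K(u_i)\mathbf p(u_i)\mathbf p(u_i)^T.$$

One of $[x-h/2,x]$ and $[x,x+h/2]$ lies in $[0,1]$. Divide it into $2q+2$ equal parts. Since $\delta/h\le\delta^{1/(2r+1)}$ is small, each part contains at least $cnh$ design points. Lagrange interpolation at points taken from alternate parts shows that $\Gamma(x)\ge cI$.

The $j$th derivative of $\Gamma$ is $O(h^{-j})$ by (D). Therefore, for every $j\ge0$,

$$|(G_h\iota_i)^{(j)}(x)|\le C_jn^{-1}h^{-r-1-j}\,1\{|x-x_i|\le h\}.$$

It follows that $\|(G_hz)^{(j)}\|\le C_jh^{-r-j}\|z\|_n$ and that $G_h$ has scale $h$. The lower bound on $V$ follows from $\sum_i(x_i-x)^r(G_h\iota_i)(x)=r!$ and the Cauchy–Schwarz inequality.

Let $h\le h'$, $d=(G_h-G_{h'})f$ and $\rho^2=R(h)+R(h')$. The maps annihilate constants. Also $\|f-f(0)\|_n\le\|f'\|\le C\sigma\sqrt n$, by (F) and the bound $\delta\ge1/(Mn)$ implied by (D). As $\rho^2\ge cv(h)$, we get $\|d^{(j)}\|\le C_jnh^{-j}\rho$, while $\|d\|\le2\rho$. Applying (2.5) with $\nu=j$ and $t=hn^{-1/j}$ gives $h\|d'\|\le C_jn^{1/j}\rho$. ∎

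## 4. Theoretical Results

Lemmas 5 and 6 show that $\Delta$ estimates differences of risks uniformly well. Theorem 1 and Corollary 1 draw the consequences for splines, and Theorem 2 is the matching lower bound. Theorem 3 concerns local polynomials, and Theorem 4 the difference criterion.

We use the inequalities of Whittle [18]. Under (E), for $p\ge2$,

$$\Bigl|\sum a_i\varepsilon_i\Bigr|_p\le C_p\sigma\Bigl(\sum a_i^2\Bigr)^{1/2},\qquad \Bigl|\sum a_{ij}(\varepsilon_i\varepsilon_j-E\varepsilon_i\varepsilon_j)\Bigr|_p\le C_p\sigma^2\Bigl(\sum a_{ij}^2\Bigr)^{1/2}. \tag{4.1}$$

For $\underline h\le k\le t\le1$ put

$$\theta_0(t)=\{tv(t)\}^{1/2},\qquad \theta(k,t)=\eta(k)\,v(k)^{1/2}(k/t)^{1/2}.$$

Then $\theta_0(t)=\theta_0(k)(k/t)^r\le\theta(k,t)$.

**Lemma 5.** *Let $\ell=k^{1+1/(2r)}$, let $G$ and $\tilde G$ have scale $t$, and let $P$ be a contraction of $L_2$. For $b\in L_2$ and $d\in W^1$,*

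$$|\langle b,G\varepsilon\rangle|_p\le C_p\theta_0(t)\|b\|,\qquad |\langle G\varepsilon,P\tilde G\varepsilon\rangle-E\langle G\varepsilon,P\tilde G\varepsilon\rangle|_p\le C_p\theta_0(t)v(t)^{1/2},$$

$$|\langle D_\ell\varepsilon,d\rangle|_p\le C_p\theta(k,t)\|d\|_{(t)},\qquad |\Psi_\ell(G)|_p\le C_p\theta(k,t)v(t)^{1/2}.$$

*Proof.* The operator bound on $G$, and Lemma 2 with $\ell^{2r}=k^{2r+1}$, give

$$\sigma^2\sum_i\langle b,G\iota_i\rangle^2\le C\theta_0(t)^2\|b\|^2,\qquad \sigma^2\sum_i\langle D_\ell\iota_i,d\rangle^2\le C\theta(k,t)^2\|d\|_{(t)}^2.$$

By (4.1), this proves the two linear bounds. Taking $b=P\tilde G\iota_j$ and summing over $j$ proves the first quadratic bound. Taking $d=G\iota_j$ and summing shows that $a_{ij}=\langle D_\ell\iota_i,G\iota_j\rangle$ satisfies $\sigma^4\sum a_{ij}^2\le C\theta(k,t)^2v(t)$.

It remains to treat $\sum a_{ii}(\hat\sigma_i^2-\sigma_i^2)$. Consecutive design points are at most $\delta$ apart, so $\sum\{f(x_{i+1})-f(x_i)\}^2\le\delta\|f'\|^2\le\sigma^2$. Also $E(\varepsilon_i-\varepsilon_{i'})(\varepsilon_i-\varepsilon_{i''})=\sigma_i^2$. Put $a^2=\sum a_{ii}^2$. The sum then splits into a centered quadratic form whose coefficients have Euclidean norm at most $Ca$, a linear form whose coefficients have norm at most $C\sigma a$, and a constant of size at most $C\sigma^2a$. Now apply (4.1). ∎

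Let $\gamma=1/\{8r(2r+1)\}$.

**Lemma 6.** *Fix $h_\circ\in H$, and put $R_\circ=R(h_\circ)$ and $x(h)=R(h)-\min_HR$. For splines let $\omega=\eta(h_\circ)$. For any other family satisfying (G1) and (G2), let $\omega=\beta|H|^{1/p}\eta(h_\circ)$, where $p\ge1/\gamma$, and allow constants to depend on $p$. If $\omega\le c$, there is a random variable $Y\ge0$ with $EY\le C\omega$ such that, for all $h\in H$,*

$$|\Delta(h,h_\circ)-\{R(h)-R_\circ\}|+|L(h)-R(h)|\le\tfrac12x(h)+YR_\circ. \tag{4.2}$$

*For splines, let $h_*$ minimize $R$ over $\mathcal I$ and put $R_*=R(h_*)$. Then there is also $Y_0\ge0$ with $EY_0\le Ch_*^{1/2}$ such that, for all $h\in\mathcal I$,*

$$|L(h)-R(h)|\le\tfrac12\{R(h)-R_*\}+Y_0R_*. \tag{4.3}$$

*Proof.* Let $k$ and $\ell$ be attached to the pair $(h,h_\circ)$ by (2.2), and put $\rho^2=R(h)+R_\circ$. Then $v(k)\le C\rho^2$ and $\rho^2\le x(h)+2R_\circ$. By (2.4), the nonrandom part of the error of $\Delta(h,h_\circ)$ is at most

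$$|\langle N_\ell(b_h-b_{h_\circ}),b_h+b_{h_\circ}\rangle|+\sum_{t\in\{h,h_\circ\}}\sum_i\sigma_i^2\langle G_t\iota_i,N_\ell G_t\iota_i\rangle.$$

By Lemma 2, (G1) and (G2), this is at most $C\beta\eta(k)\rho^2$. If $\omega$ is small, it is therefore at most $x(h)/4+C\omega R_\circ$.

The random part of the left side of (4.2) is at most

$$X(h)=|U_\ell(h)-U_\ell(h_\circ)|+|\Phi(I,h)|.$$

We claim that

$$X(h)\le\rho\,\xi(h),\qquad |\xi(h)|_p\le C_p\beta\,\eta(k)v(k)^{1/2}, \tag{4.4}$$

where for splines $\xi(h)$ depends on $h$ only through $k$. For a general family, this follows from Lemma 5 with $\xi(h)=X(h)/\rho$, using (G2) for the term $\langle D_\ell\varepsilon,b_h-b_{h_\circ}\rangle$.

For splines, differentiate in the bandwidth with $\ell$ held fixed:

$$\dot U_\ell(t)=\dot\Phi(P_\ell,t)-2\langle D_\ell\varepsilon,\dot b_t\rangle-2\Psi_\ell(\dot G_t).$$

Here $\dot\Phi(P,t)$ is the centered version of $2\langle\dot b_t+\dot G_t\varepsilon,P(b_t+G_t\varepsilon)\rangle$. Lemmas 3 and 5 give

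$$|\dot\Phi(P,t)|_p\le C_p\theta_0(t)R(t)^{1/2},\qquad |\dot U_\ell(t)|_p\le C_p\theta(k,t)R(t)^{1/2}.$$

By (3.4), $R(t)\le C\rho^2$ for $t$ between $h$ and $h_\circ$. Integrating from $h_\circ$ to $h$, we may take

$$\xi(h)=\frac{|\Phi(I,h_\circ)|}{R_\circ^{1/2}}+C\int_k^1\frac{|\dot U_\ell(t)|+|\dot\Phi(I,t)|}{R(t)^{1/2}}\,\frac{dt}{t}. \tag{4.5}$$

This depends only on $k$, and Minkowski's inequality proves (4.4).

Now let $\zeta(h)=\xi(h)\,v(h_\circ)^{-\gamma}v(k)^{\gamma-1/2}$. Since $\{v(k)/v(h_\circ)\}^\gamma=(h_\circ/k)^{1/(8r)}$,

$$|\zeta(h)|_p\le C_p\beta\,\eta(h_\circ)(k/h_\circ)^{1/(8r)}.$$

Thus $Z=\sup_h\zeta(h)$ satisfies $|Z|_{1/\gamma}\le C\omega$. For a general family this follows by summing $p$th moments over $H$. For splines it follows by summing the last bound over the powers of two $k\le h_\circ$. Using $v(k)\le C\rho^2$, $v(h_\circ)\le CR_\circ$ and Young's inequality,

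$$X(h)\le CZR_\circ^\gamma\{x(h)+2R_\circ\}^{1-\gamma}\le\tfrac14x(h)+C(Z+Z^{1/\gamma})R_\circ.$$

This proves (4.2) with $Y=C(\omega+Z+Z^{1/\gamma})$.

For (4.3), repeat the argument for the random part on $\mathcal I$, with $h_\circ=h_*$ and the terms in $U_\ell$ omitted. Then (4.5) gives

$$|\xi(h)|_p\le C_p\theta_0(k)\le C_ph_*^{1/2}(k/h_*)^{1/(4r)}v(k)^{1/2},$$

so that $|Z|_{1/\gamma}\le Ch_*^{1/2}$. ∎

For splines we use from now on the grid

$$H=\{(1+\eta(\underline h))^{-j}:j=0,1,\dots\}\cap\mathcal I.$$

**Theorem 1.** *Assume (D), (E) and (F), and consider smoothing splines of order $m>r$. If $h_*$ minimizes $R$ over $\mathcal I$, the rule (2.3) satisfies*

$$E\Bigl[L(\hat h)-\min_{h\in\mathcal I}L(h)\Bigr]\le Ch_*^{1/(4r)}R(h_*).$$

*In particular, (1.3) holds.*

*Proof.* Let $h_\circ\in H$ be small enough for (4.2), and put $\kappa=x(h_\circ)$. Since $\Delta$ is antisymmetric, (4.2) gives

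$$\max_{h\in H}\Delta(h_\circ,h)\le\kappa+YR_\circ,\qquad \Delta(\hat h,h_\circ)\ge\tfrac12x(\hat h)-\kappa-YR_\circ.$$

By (2.3), $\Delta(\hat h,h_\circ)\le\max_h\Delta(h_\circ,h)$. Hence $x(\hat h)\le4(\kappa+YR_\circ)$, and another use of (4.2) gives

$$L(\hat h)\le\min_HR+6\kappa+7YR_\circ. \tag{4.6}$$

If $h_*$ is below a small constant, let $h_\circ$ be the smallest grid point with $h_\circ\ge h_*$. Then $R_\circ\le\{1+C\eta(h_*)\}R_*$, by (3.4). Otherwise, let $h_\circ$ be a grid point of small constant size. Then $R_\circ\le CR_*$ by (3.4), and $\eta(h_*)\ge c$.

In both cases (4.6) yields (1.3). By (4.3), $\min_{\mathcal I}L\ge(1-Y_0)R_*$, which completes the proof. ∎

**Corollary 1.** *Assume (D) and (E), with $\sigma$ fixed and $\delta=o(n^{-1/(2r)})$. Let $f\in W^r$ be fixed and not a polynomial of degree less than $m$. Then, for smoothing splines,*

$$\frac{EL(\hat h)}{\inf_{h>0}R(h)}\to1,\qquad \frac{L(\hat h)}{\min_{h\in\mathcal I}L(h)}\to1\quad\text{in probability}.$$

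*Proof.* By (3.2), $V$ is nonincreasing. Hence $R(h)\ge cv(\underline h)\to\infty$ for $h\le\underline h$.

For $w\in W^m$, Lemma 3 gives $\|b_t\|\le C\|(f-w)^{(r)}\|+Ct^{m-r}\|w^{(m)}\|$. As $W^m$ is dense in $W^r$, letting $t\to0$ slowly shows that $R_*\to0$.

We next show that, for each $a>0$,

$$\liminf_{n\to\infty}\ \inf_{h\ge a}\|b_h\|>0. \tag{4.7}$$

Let $u=S_hf$. By (3.1), $f-u$ is orthogonal in $\mathbb R^n$ to the polynomials of degree less than $m$. Taylor's formula therefore gives $\|f-u\|_n\le\|b_h\|$. Again by (3.1),

$$h^{2m}\|u^{(m)}\|^2=\langle f-u,u\rangle_n\le\|b_h\|\,\|f\|_\infty.$$

If (4.7) failed, we would have $u^{(m)}\to0$ and $u^{(r)}\to g$ in $L_2$ along a subsequence. Then $g$ would be a polynomial of degree less than $m-r$, which is excluded.

Thus $\inf_{h>0}R(h)=R_*$ for large $n$, and $h_*\to0$. The result follows from Theorem 1 and (4.3). ∎

Let $\mathcal F(h_0)$ be the set of functions satisfying (F) whose spline risk has a minimizer over $\mathcal I$ that is at most $h_0$.

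**Theorem 2.** *Assume (D), let the errors be independent $N(0,\sigma^2)$, and consider smoothing splines of order $m>r$. For $n^{-1/(2r+1)}\le h_0\le c$,*

$$c\,h_0^{1/(4r)}\le\inf_{\tilde h}\ \sup_{f\in\mathcal F(h_0)}\Bigl\{\frac{EL(\tilde h)}{\min_{\mathcal I}R}-1\Bigr\}\le C\,h_0^{1/(4r)}.$$

*The infimum is over all rules with values in $\mathcal I$, including those that use $\sigma$ and $h_0$.*

*Proof.* The upper bound is Theorem 1. For the lower bound, we construct a function with two separated oracle bandwidths, and then break the tie by an undetectable change at the boundary.

By Lemma 3, there are constants $c_1,c_2\le1$ and $C_1$ such that $c_1v(t)\le V(t)\le C_1v(t)$, and $\|b_{t'}\|\ge c_2\|b_t\|$ for $t'\ge t$. Taking $c_0$ small makes $h_0/\underline h$ as large as we need.

*Step 1: eigenfunctions exist at all scales.* Call $\mu_j^{-1/(2m)}$ the width of $\varphi_j$. Let $K\delta\le t\le1/K$, and suppose that no width lies in $[t/K,Kt]$. Splitting (3.2) into widths above and below this interval gives

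$$V(t)\le4V(Kt)+4K^{-4m}V(t/K)\le4C_1(K^{-2r-1}+K^{2r+1-4m})\,v(t).$$

This is impossible if $K$ is a large constant. We fix such a $K$.

Constants $A$, $1<K_1<\dots<K_5$ and $\tau$ will be chosen below, in that order, independently of $n$ and $h_0$. Choose eigenfunctions $\varphi$ and $\psi$ with widths

$$s\in\Bigl[\frac{h_0}{K^4K_5},\frac{h_0}{K^2K_5}\Bigr],\qquad s'\in[K_5s,K^2K_5s].$$

Thus $s\ge ch_0$ and $s'\le h_0$. Put $v=v(s)$ and $\ell=s^{1+1/(2r)}\ge\delta$. Normalize so that $\|\varphi^{(r)}\|=\|\psi^{(r)}\|=1$, with signs chosen to make $\int_0^\ell\varphi^{(r)}$ and $\int_0^\ell\psi^{(r)}$ nonnegative.

*Step 2: a tie.* Let $w=w_{0,K_2s}$, $B=4A+16$, and

$$f_a=\sqrt v\,(a\varphi+B\psi+\tau w),\qquad 0\le a\le A.$$

Write $R_a$ for the risk under $f_a$, and put $\chi(y)=y^{2m}/(1+y^{2m})$. The bias is

$$b_t=-\sqrt v\,\bigl\{a\chi(t/s)\varphi^{(r)}+B\chi(t/s')\psi^{(r)}+\tau(w^{(r)}-G_tw)\bigr\}. \tag{4.8}$$

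The last term in braces has norm at most $C\tau$, by Lemma 3(c). We choose the constants as follows.

* Define $y_0$ by $y_0^{4m}=c_2^2/8$, and take $A$ so that $A^2y_0^{4m}+C_1y_0^{-2r-1}+1<c_2^2(A^2/4-1)$.

* Take $K_1$ so that $2A^2K_1^{2r+1-2m}\le c_1/2$. This is possible because $m>r$.

* Using (3.5), take $K_2\ge2$ and then $K_3$ so that
$$G_tw-G_{t'}w\ge\tfrac12(K_2s)^{-1/2}\ \text{ on }[0,\ell]\qquad(t\le K_1s,\ \ t'\ge K_3s,\ \ t,t'\in\mathcal I). \tag{4.9}$$

* Put $\vartheta=c_1K_3^{-2r-1}/8$, and take $K_4$ so that $C_1K_4^{-2r-1}\le\vartheta$.

* Take $K_5$ large and $\tau$ small, so that the last term in braces in (4.8) has norm at most one and
$$\bigl|\,\|b_t\|^2/v-a^2\chi(t/s)^2\bigr|\le\vartheta\qquad(t\le K_4s,\ \ 0\le a\le A).$$

Then $R_a(K_4s)/v\le a^2+2\vartheta$. For $y\in[K_1,K_3]$, the bound $\chi(y)^2\ge1-2y^{-2m}$ gives

$$R_a(ys)/v\ge a^2-2A^2y^{-2m}+c_1y^{-2r-1}-\vartheta\ge a^2+3\vartheta.$$

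So no $R_a$ has a minimizer in $[K_1s,K_3s]$.

For $a=0$, all minimizers lie to the right of this interval, since $V(t)/v\ge c_1K_1^{-2r-1}>2\vartheta$ for $t\le K_1s$. For $a=A$, they all lie to the left. Indeed, for $t\ge s$,

$$R_A(t)\ge c_2^2\|b_s\|^2\ge c_2^2(A^2/4-1)v>R_A(y_0s).$$

The set of $a$ with a minimizer on the left and the set with a minimizer on the right are closed and nonempty, and they cover $[0,A]$. Hence they meet. Fix an $a$ in both, and write $f$ and $R$ for $f_a$ and $R_a$. There are $h_1<K_1s$ and $h_2>K_3s$ with

$$R(h_1)=R(h_2)=R_*\le R(K_4s)\le(A+2)^2v.$$

Since $V(h_1)\le R_*$, we also have $h_1\ge cs$.

*Step 3: the perturbation.* Let

$$u(x)=(v/\ell)^{1/2}(-1)^r(\ell-x)_+^r/r!,\qquad f_\pm=f\pm u.$$

Then $u^{(r)}=(v/\ell)^{1/2}1_{[0,\ell]}$. By (D) and Lemma 3(a),

$$\|u^{(r)}\|^2=v,\qquad \|u\|_n^2\le Mv\ell^{2r}=M\sigma^2/n,\qquad \|G_tu\|\le C(s/t)^r(sv)^{1/2}. \tag{4.10}$$

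The risks under $f_\pm$ are $R_\pm(t)=\|b_t\pm(G_tu-u^{(r)})\|^2+V(t)$.

We check that $f_\pm\in\mathcal F(h_0)$. For $t\ge s$ and small $h_0$, we have $\|G_tu-u^{(r)}\|\le2\sqrt v$. Hence $R_\pm(K_4s)\le(A+4)^2v$. For $t\ge s'$, (4.8) gives $\|b_t\|\ge(B/2-A-1)\sqrt v=(A+7)\sqrt v$, so $R_\pm(t)\ge(A+5)^2v$. The minimizers of $R_\pm$ are therefore below $s'\le h_0$.

Since $\varphi$ and $\psi$ are orthogonal in $\mathbb R^n$ to the polynomials of degree less than $m$, Taylor's formula gives $\|\varphi\|_n,\|\psi\|_n\le1$. Thus $\|f_\pm\|_n+\|f_\pm^{(r)}\|\le C\sqrt v$. Lemma 1 gives $\|f_\pm'\|^2\le Cv\le C\sigma^2$, so (F) holds.

For every $t\in\mathcal I$,

$$R_+(t)+R_-(t)=2R(t)+2\|G_tu-u^{(r)}\|^2\ge2R_*+2v-Cs^{1/2}v. \tag{4.11}$$

If $t/s$ is below a small constant, this holds because $V(t)\ge R_*+v$. Otherwise it follows from (4.10). Also by (4.10),

$$R_+(h_1)+R_-(h_2)\le2R_*+2v-2\langle b_{h_1}-b_{h_2},u^{(r)}\rangle+Cs^{1/2}v. \tag{4.12}$$

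The contributions of $\varphi$ and $\psi$ to this inner product are nonnegative, by (4.8), the monotonicity of $\chi$ and the choice of signs. By (4.9), the contribution of $w$ is at least

$$\tfrac12\tau v\{\ell/(K_2s)\}^{1/2}=cv\,\eta(s).$$

Put $x_\pm(t)=R_\pm(t)-\min_{\mathcal I}R_\pm$. For small $s$, the quantity $s^{1/2}$ is negligible beside $\eta(s)$. Subtracting (4.12) from (4.11) therefore gives

$$x_+(t)+x_-(t)\ge cv\,\eta(s)\qquad\text{for all }t\in\mathcal I.$$

*Step 4: testing.* Let $p_\pm$ be the densities of the data under $f_\pm$. By (4.10), their means are at Euclidean distance at most $2\sigma\sqrt M$. Hence $\int\min(p_+,p_-)\ge c$, and every rule satisfies

$$E_+x_+(\tilde h)+E_-x_-(\tilde h)\ge cv\,\eta(s).$$

By (4.3), applied under each of $f_\pm$,

$$E_\pm L(\tilde h)-\min_{\mathcal I}R_\pm\ge\tfrac12E_\pm x_\pm(\tilde h)-Ch_0^{1/2}v.$$

For one of the two signs, the right side is at least $cv\,\eta(h_0)$. Since $\min_{\mathcal I}R_\pm\le Cv$, the proof is complete. ∎

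**Theorem 3.** *Assume (D), (E) and (F), and consider the local polynomial estimates of Section 3. Let $H\subset\mathcal I$ have at most $n^M$ points, and let $h_*$ minimize $R$ over $H$. For every $\tau>0$ there are $c_\tau,C_\tau>0$ such that, if $n^\tau h_*^{1/(4r)}\le c_\tau$, then*

$$E\Bigl[L(\hat h)-\min_HL\Bigr]\le C_\tau n^\tau h_*^{1/(4r)}R(h_*).$$

*In particular, if $\max H\le n^{-a}$ for a fixed $a>0$, then $EL(\hat h)/\min_HR\to1$ uniformly over all $f$ satisfying (F).*

*Proof.* Take $j$ in Lemma 4 and $p$ in Lemma 6 so large that $1/j+M/p\le\tau$, and let $h_\circ=h_*$. The derivation of (4.6) used only (4.2), so $L(\hat h)\le(1+7Y)R(h_*)$. By (4.2), $\min_HL\ge(1-Y)R(h_*)$. Both assertions follow, the second on taking $\tau<a/(4r)$. ∎

We show finally that the smoothing in (2.1) cannot be omitted. Let $r=1$ and $x_i=(i-1)/(n-1)$. Write $[d]_i$ for the average of $d$ over $[x_i,x_{i+1}]$, and let $D_0z$ be the step function of difference quotients of $z$. With $\sigma^2$ known, the case $\ell=0$ of (2.1) is

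$$\hat R_0(h)=\frac1{n-1}\sum_{i<n}\bigl\{(n-1)(y_{i+1}-y_i)-[\hat g_h]_i\bigr\}^2+2\sigma^2\sum_i\langle D_0\iota_i,G_h\iota_i\rangle.$$

Up to a term free of $h$, this is criterion (2.7) of [16], with cell averages of the estimate in place of point values.

**Theorem 4.** *In this setting, let the errors be independent $N(0,\sigma^2)$ with $\sigma$ fixed, and take $\delta=n^{-2/3}$. Let $f\in W^m$ be fixed and not a polynomial of degree less than $m$, where $m\ge2$. If $\check h$ minimizes $\hat R_0$ over the spline grid $H$, then for some $a>0$,*

$$\liminf_{n\to\infty}\Pr\{L(\check h)>a\}>0.$$

*Proof.* Here constants may depend on $f$ and $\sigma$. Summation by parts gives

$$-\langle D_0\varepsilon,d\rangle=\varepsilon_1[d]_1-\varepsilon_n[d]_{n-1}+\Lambda(d),\qquad \Lambda(d)=\sum_{1<i<n}\varepsilon_i([d]_i-[d]_{i-1}).$$

The coefficients of $\Lambda(d)$ have sum of squares at most $Cn^{-1}\|d'\|^2$. Put

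$$\mathcal B(h)=\varepsilon_1[e_h]_1-\varepsilon_n[e_h]_{n-1},\qquad J=\{h\in\mathcal I:v(h)\le1\}.$$

On $J$ we have $h\ge cn^{-1/3}$, and Lemma 3(a) gives $|E\mathcal B(h)|\le C/(nh^2)=o(1)$. By Lemma 3 and (4.1), both $\Lambda(e_h)$ and $\Lambda(\dot e_h)$ have standard deviation at most $Cn^{-1/2}h^{-1}$ on $J$. Integrating with respect to $dh/h$ gives

$$\sup_J|\Lambda(e_h)-E\Lambda(e_h)|=O_P(n^{-1/6}).$$

Let $P_0$ denote averaging over cells. Expanding the square in $\hat R_0$, we obtain, uniformly on $J$,

$$\hat R_0(h)-\|D_0\varepsilon\|^2=\|P_0e_h\|^2+2\mathcal B(h)+o_P(1). \tag{4.13}$$

For $0<\kappa<1$, let $J_\kappa=\{h\in\mathcal I:h\le\kappa,\ v(h)\le\kappa\}$. On this set $\|b_h\|_\infty\le C\sqrt\kappa$, by Lemma 3(b). By Lemma 3(a) and (3.3), cell averages of $G_t\varepsilon$ and $\dot G_t\varepsilon$ have standard deviation at most $Cv(t)^{1/2}$. Integrating again,

$$E\sup_{J_\kappa}|\mathcal B(h)|\le C\sqrt\kappa. \tag{4.14}$$

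Now choose $h_1\in H$ with $v(h_1)\to\tau\in(0,1)$. Then $E\|P_0e_{h_1}\|^2\le C\tau+o(1)$. The bias, and the contributions of $\varepsilon_1$ and $\varepsilon_n$ to $G_{h_1}\varepsilon$, tend to zero in the supremum norm. Hence

$$\mathcal B(h_1)=\varepsilon_1\xi'-\varepsilon_n\xi''+o_P(1),$$

where $(\xi',\xi'')$ is centered normal and independent of $(\varepsilon_1,\varepsilon_n)$. The argument following (3.5), applied to the average over the first cell, gives $\operatorname{Var}\xi'\ge c\tau$ for large $n$. Conditioning on $(\xi',\xi'')$, we find a $c_3>0$, independent of $\tau$, such that $\Pr\{\mathcal B(h_1)\le-c_3\sqrt\tau\}\ge c_3$ for large $n$.

Fix $\tau$ small. By Markov's inequality, (4.13) at $h_1$ is then at most $-c_3\sqrt\tau$ with probability at least $c_3/2$, for large $n$. Next fix $\kappa$ small. By (4.14), (4.13) exceeds $-c_3\sqrt\tau$ throughout $J_\kappa$ with probability at least $1-c_3/4$. So $\check h\notin J_\kappa$ with probability at least $c_3/4$.

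Off $J_\kappa$ the risk is bounded away from zero, by (4.7) and the bound $R(h)\ge cv(h)$. Finally, (4.3) gives $L(h)\ge R(h)/2-Y_0R_*$, and $R_*\to0$. ∎

## 5. Concluding Remarks

Theorems 1 and 2 show that the bandwidth of a spline derivative can be chosen with asymptotic efficiency one, but that in the worst case this limit is approached slowly. For the first derivative of a cubic spline the relative regret is of order $h_*^{1/4}$. For the second derivative of a quintic spline it is of order $h_*^{1/8}$. The lower bound already holds for equally spaced points and a known variance. Irregular spacing and unknown, unequal variances therefore cost nothing further in order, within (D), (E) and (F).

Theorem 2 is a minimax statement about the choice of a single bandwidth. Its least favorable functions depend on $n$ and have two nearly tied bandwidths. It does not exclude a smaller regret at a fixed smooth function, or for a procedure that averages several estimates.

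For local polynomials we have proved only the upper bound. It carries the factor $n^\tau$ and requires an infinitely differentiable kernel. Designs whose density vanishes, dependent errors and functions of several variables are not covered, and we have not studied the numerical behavior of the rule.
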